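\documentclass[parskip=half]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\1}{\boldsymbol{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\Taux}{T_{\mathrm{aux}}}
\newcommand{\Tcgs}{T_{\mathrm{cgs}}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Nor}{\mathcal{N}}
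\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An elementary proof of scalability for crossed effects models
with random designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the average-case theorem of Papaspiliopoulos,
Stumpf-F\'etizon and Zanella, according to which the collapsed Gibbs
sampler for two crossed factors has linear complexity on almost all
balanced binary designs. The original argument invokes the bipartite
analogue of Friedman's second eigenvalue theorem. Ours cites no result on
random graphs. It rests on the fact that a closed non-backtracking walk
either goes round a single cycle or runs into its own past twice. We obtain
the same explicit bound on the relaxation time, for the same range of
degrees, without the additive $\epsilon$.
\end{abstract}

\section{Motivation and objectives}
\label{sec:intro}

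Crossed effects models explain a response by adding up one random effect
for each of several categorical factors, such as the customer and the
product behind a rating. Both the number of observations $n$ and the number
of effects $p$ can be very large, and a posterior sampler is called
\emph{scalable} if it costs $O(\max\{n,p\})$ operations per effective
sample. Papaspiliopoulos, Stumpf-F\'etizon and Zanella
\cite[Theorem 2]{PSZ} proved that the collapsed Gibbs sampler for two
factors is scalable on a uniformly random balanced binary design, with an
explicit bound on its relaxation time.

Their proof views the design as a random bipartite graph and applies the
theorem of Brito, Dumitriu and Harris \cite{BDH} that such graphs are
nearly Ramanujan. Almost all of the difficulty lies in that theorem, and
our objective is to do without it. This is possible because one iteration
of the sampler crosses the graph twice, so that its rate involves the
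\emph{square} of the normalised second eigenvalue. An eigenvalue estimate
that loses a square root is therefore enough. We obtain one from a single
first moment, by a pared-down version of the method of Broder and Shamir
\cite{BS}.

Section \ref{sec:crossed} sets up the model, states the theorem and the
three propositions behind it, and attributes the ideas involved. Section
\ref{sec:discussion} comments on the reach of the argument. Complete proofs
are in Appendix \ref{app:proofs}. The only outside result they use is the
classical formula for the rate of a Gaussian Gibbs sampler, which plays no
part in the analysis of the random design. Vectors and matrices are in
bold, $\1$ is a vector of ones, and $\1^\perp$ is the space of vectors with
zero sum.

\section{Two-factor crossed effects models}
\label{sec:crossed}

Factor $k\in\{1,2\}$ has $p_k\ge 2$ levels, $p=p_1+p_2$, and observation
$j\in\{1,\dots,n\}$ has level $i_k[j]$ on factor $k$. The model is
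\begin{equation}\label{eq:model}
  y_j\mid\ba\sim
  \Nor\big(a^{(0)}+a^{(1)}_{i_1[j]}+a^{(2)}_{i_2[j]},\,\tau^{-1}\big),
  \qquad a^{(k)}_i\sim\Nor(0,\tau_k^{-1}),
\end{equation}
with independent errors and effects, and fixed precisions
$\tau,\tau_1,\tau_2$. The \emph{design} is the $p_1\times p_2$ table $\bN$
that counts the observations at each pair of levels. We refer to the levels
of the two factors as rows and columns. The standing assumption is that of
\cite{PSZ}.

\begin{enumerate}
\item[(A1)] The model is \eqref{eq:model}, the prior on $a^{(0)}$ is flat,
and each level of factor $k$ is observed exactly $d_k=n/p_k$ times.
\end{enumerate}

Let $\mathcal D(n,d_1,d_2)$ be the set of such designs with entries in
$\{0,1\}$. Limits in $n$ are taken along common multiples of $d_1$ and
$d_2$.

\subsection{Computational strategy}

An iteration of the collapsed Gibbs sampler (cGS) of \cite{PRZ} draws
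$(a^{(0)},\ba^{(k)})$ from its posterior given the other factor, for $k=1$
and then $k=2$. To carry out update $k$, subtract the other factor's
effects from the data, and let $r_i$ be the mean of the $d_k$ residuals at
level $i$. These means are sufficient for $(a^{(0)},\ba^{(k)})$, and
$r_i\mid\ba\sim\Nor(a^{(0)}+a_i^{(k)},(\tau d_k)^{-1})$ independently. With
$\bar r$ their average and $\rho_k=\tau d_k/(\tau d_k+\tau_k)$, normal
conjugacy shows that the update consists of drawing
\begin{equation}\label{eq:update}
  a^{(0)}\sim\Nor\big(\bar r,(p_k\rho_k\tau_k)^{-1}\big),
  \quad\text{then}\quad
  a^{(k)}_i\sim\Nor\big(\rho_k(r_i-a^{(0)}),(\tau d_k+\tau_k)^{-1}\big)
\end{equation}
independently over $i$. An iteration thus takes $O(n+p)$ operations.

\subsection{Theoretical analysis}

\begin{definition}
The rate of a Markov chain is the spectral radius of its transition
operator on square-integrable functions with mean zero under the target.
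Its relaxation time is $1/(1-\text{rate})$. We write $\Tcgs$ for the
relaxation time of cGS, and $\Cost(\mathrm{cGS})$ for $\Tcgs$ times the
cost of an iteration.
\end{definition}

\begin{definition}
The auxiliary chain is the Gibbs sampler that alternately updates the two
coordinates of a cell $(i,i')$ under the distribution $N_{ii'}/n$. Its
relaxation time is $\Taux$.
\end{definition}

\subsubsection{Relaxation times for a given design}

Let $\bE_k$ be the orthogonal projection of $\mathbb R^n$ that averages a
vector within each level of factor $k$. Functions of the non-empty cells
are vectors in $\mathbb R^n$, and the two updates of the auxiliary chain
act on them as $\bE_1$ and $\bE_2$. An eigenvector of $\bE_1\bE_2$ with
non-zero eigenvalue is constant within rows. On such vectors $\bE_1\bE_2$
acts as the positive semidefinite stochastic matrix $\bP_1\bP_2$, where
$\bP_1=\bN/d_1$ and $\bP_2=\bN^{\mathrm T}/d_2$. Hence
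\[
  \Taux=\frac1{1-\lambda},
\]
where $\lambda\in[0,1]$ is the largest eigenvalue on $\1^\perp$ of
$\bE_1\bE_2$, or equally of $\bP_1\bP_2$. The same number governs cGS. This
is due to \cite[Theorem 4]{PRZ}, and we rederive it directly from
\eqref{eq:update}.

\begin{proposition}\label{prop:sampler}
Under (A1), $\Tcgs=(1-\rho_1\rho_2\lambda)^{-1}\le\Taux$.
\end{proposition}

The formula also gives $\Tcgs\le 1+\tau d_k/\tau_k$ for both $k$. Since
$\min\{d_1,d_2\}\le 2n/p$, it follows that
$\Cost(\mathrm{cGS})=O(\max\{n,p\}\min\{2n/p,\Taux\})$, with a constant
depending only on the precisions. This is the fixed-design bound
\cite[Theorem 1]{PSZ}.

To control $\lambda$, we modify the auxiliary chain so that it must move at
every update. For $d_1,d_2\ge2$, put
\[
  q_k=d_k-1,\qquad Q=q_1q_2,\qquad
  \bS_k=\frac{d_k\bE_k-\bI}{q_k},\qquad \bW=\bS_2\bS_1 .
\]
The transition matrix $\bS_k$ moves to a uniformly chosen \emph{other}
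observation with the same level of factor $k$. In the graph whose vertices
are the levels and whose edges are the observations, $\bW$ performs two
steps of the non-backtracking walk. Its spectrum is linked to $\lambda$ by
the function
\[
  f(x)=\frac{(1+q_1x)(1+q_2x)}{d_1d_2\,x},\qquad x>0 .
\]
The next result says that a large $\lambda$ forces a large trace.

\begin{proposition}\label{prop:spectral}
Assume (A1) with $d_1,d_2\ge2$, and let $\ell\ge2$ be even. Then
\[
  Z=\tr\bW^\ell-1+nQ^{-\ell/2}
\]
is non-negative. If $1/Q<\theta<1$ and $\lambda\ge f(\theta)$, then
$Z\ge\theta^\ell$.
\end{proposition}

\subsubsection{Relaxation times for random designs}

For a random design the trace is small on average. Write
$\Delta=\max\{d_1,d_2\}$.

\begin{proposition}\label{prop:trace}
Let $\bN$ be uniform on $\mathcal D(n,d_1,d_2)$ with $d_1,d_2\ge2$. Let
$\ell\ge2$ be even, and suppose that $m=n-2\ell-2d_1d_2$ is positive. Then
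\[
  \frac1n\,\mathbb E\tr\bW^\ell\le
  \frac1m+Q^{-\ell/2}+\frac{2\ell^4\Delta^2}{m^2}.
\]
\end{proposition}

The left side is a return probability. The three terms on the right
correspond to walks that go round a cycle once, walks that go round a cycle
several times, and walks that run into their own past twice. After
multiplication by $n$, the first term is close to $1$ and accounts for the
trivial eigenvalue of $\bW$. So $\mathbb EZ$ is small for a suitable $\ell$
of order $\log n$, and Markov's inequality yields the theorem.

\begin{theorem}\label{thm:main}
Fix integers $d_1,d_2\ge5$, assume (A1), and let $\bN$ be uniform on
$\mathcal D(n,d_1,d_2)$. With probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:main}
  \Taux\le1+\frac{2}{\sqrt{\min\{d_1,d_2\}}-2}
\end{equation}
and $\Cost(\mathrm{cGS})=O(\max\{n,p\})$, where the implied constant is
absolute.
\end{theorem}

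This is \cite[Theorem 2]{PSZ}, where an arbitrary $\epsilon>0$ is added to
the right side of \eqref{eq:main}. The same estimate covers smaller
degrees, and also growing degrees, for which \cite{PSZ} conjectured that
the relaxation time tends to one.

\begin{corollary}\label{cor:more}
Assume (A1) and let $\bN$ be uniform on $\mathcal D(n,d_1,d_2)$.
\begin{enumerate}
\item[(i)] For fixed $d_1,d_2\ge2$, not both $2$, and any $\epsilon>0$,
with probability tending to one
\[
  \Taux\le\frac{d_1d_2}{(Q^{1/4}-1)(Q^{3/4}-1)}+\epsilon .
\]
\item[(ii)] If $\min\{d_1,d_2\}\to\infty$ and $\Delta\le n^{1/2-\delta}$
for a fixed $\delta>0$, then $\Taux$ and $\Tcgs$ tend to $1$ in
probability.
\end{enumerate}
\end{corollary}

\subsection{Related literature and alternative approaches}
\label{sec:related}

Let $\lambda_2(\bA)$ be the second largest adjacency eigenvalue of the
design graph. The input to the proof in \cite{PSZ} is the bound
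$\lambda_2(\bA)\le\sqrt{q_1}+\sqrt{q_2}+o(1)$ of \cite{BDH}. That work
adapts Bordenave's proof \cite{Bor} of Friedman's theorem \cite{Fri}. It
requires removing tangles, decomposing powers of a centred non-backtracking
matrix, estimating expectations of products of centred entries, and
enumerating long walks by their excess. The proof in \cite{PSZ} then
equates $\lambda$ with $\lambda_2(\bA)/\sqrt{d_1d_2}$, whereas $\lambda$ is
the square of this ratio. The ratio is at most one, so their theorem is
unaffected, but the difference is the room that we exploit.

The closest antecedent of Proposition \ref{prop:trace} is the work of
Broder and Shamir \cite{BS}, who bounded the second eigenvalue of a random
$d$-regular graph by $O(d^{3/4})$. Revealing the graph along a walk, and
discarding walks with two coincidences, are their ideas. Friedman and
Kohler \cite[Section 1.2.3]{FK} noted that the method improves when applied
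to the non-backtracking matrix. Taking an even power and bounding the
non-real eigenvalues by their common modulus, as in Proposition
\ref{prop:spectral}, appears in Friedman and Puder \cite[Section 4]{FP}.

The spectral facts behind that proposition belong to the Ihara--Bass
theory. For biregular graphs they go back, together with the factorisation
of $\bW$, to Hashimoto \cite{Has}; see also \cite{BDH}. The switching that
lets us work directly with binary designs is a basic instance of McKay's
technique \cite{McK}. We prove what we need of both. Our contribution is to
show that these ideas suffice for the exact constant in \eqref{eq:main},
and to arrange them so that no enumeration of walks or comparison of random
graph models is needed.

Among other approaches, the polynomial method of \cite{CGTV} gives a short
proof of Friedman's theorem for random permutations, and has been extended
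to further permutation models \cite{BJ,Bow}. Those results concern
distributions different from ours. Besides a first-order trace computation,
they need quantitative expansions in $n$ and polynomial approximation. Zhu
\cite{Zhu} does treat uniform biregular graphs, using size-biased couplings
and the Kahn--Szemer\'edi argument. His result gives
$\lambda=O(1/\min\{d_1,d_2\})$ for a wide range of growing degrees, where
it is stronger than Corollary \ref{cor:more}(ii). Its constant is
unspecified, so it does not give \eqref{eq:main} for small degrees.

\section{Discussion}
\label{sec:discussion}

The average-case theorem of \cite{PSZ} follows in full from one return
probability. We have not reproved the near-Ramanujan theorem of \cite{BDH},
which gives a better constant than the one stated in \cite{PSZ} once the
square is restored. For $d_1=d_2=5$, the limiting bounds on $\Taux$ are
about $9.47$ from \eqref{eq:main}, $25/7\approx3.57$ from Corollary
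\ref{cor:more}(i), and $25/9\approx2.78$ from \cite{BDH}. Like the original
theorem, our argument is confined to two factors and balanced levels, on
which Propositions \ref{prop:sampler} and \ref{prop:spectral} both depend.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:sampler}]
We use \cite[Theorem 1]{RS}: if a deterministic-scan block Gibbs sampler
for a non-degenerate Gaussian target satisfies
$\mathbb E[\bx(t+1)\mid\bx(t)]=\bB\bx(t)+\text{const}$, then its rate is
the spectral radius of $\bB$.

Under cGS, the pair $(\ba^{(1)},\ba^{(2)})$ evolves as the two-block Gibbs
sampler for its marginal posterior. The intercept does not affect the rate,
since after each iteration it has its posterior conditional law given that
pair, and the next iteration ignores it.

Let $\bC$ subtract from a vector the average of its entries. By
\eqref{eq:update}, the mean of the updated $\ba^{(k)}$ is
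$\bB_k\ba^{(3-k)}+\text{const}$, where $\bB_k=-\rho_k\bC\bP_k$. Hence
\[
  \bB=\begin{pmatrix}\boldsymbol 0&\bB_1\\
  \boldsymbol 0&\bB_2\bB_1\end{pmatrix},
\]
which has the same non-zero eigenvalues as $\bB_1\bB_2$. Since
$\bC\bP_1\1=\boldsymbol 0$, we have $\bB_1\bB_2=\rho_1\rho_2\bC\bP_1\bP_2$,
whose spectral radius is $\rho_1\rho_2\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
From $\bE_k^2=\bE_k$ we get $\bS_k^{-1}=d_k\bE_k-q_k\bI$. Multiplying out,
\[
  Q\bW+\bW^{-1}=(1+Q)\bI+d_1d_2(\bE_1\bE_2+\bE_2\bE_1-\bE_1-\bE_2).
\]
This matrix is symmetric, so $Q\mu+1/\mu$ is real for every eigenvalue
$\mu$ of $\bW$. Taking imaginary parts, either $\mu$ is real or
$|\mu|=Q^{-1/2}$. As $\bW$ is doubly stochastic, $\tr\bW^\ell-1$ is the sum
of $\mu^\ell$ over its $n-1$ eigenvalues on $\1^\perp$. The non-real ones
contribute at least $-nQ^{-\ell/2}$ in total. Therefore $Z$ is at least the
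sum of $\mu^\ell$ over the real ones, and each of these terms is
non-negative because $\ell$ is even.

Now suppose $\lambda\ge f(\theta)$. It suffices to find an eigenvalue
$\mu\ge\theta$ of $\bW$ on $\1^\perp$. Since $f(1)=1\ge\lambda$, there is
$\mu\in[\theta,1]$ with $f(\mu)=\lambda$. Take a non-zero $\bv\in\1^\perp$
with $\bE_1\bE_2\bv=\lambda\bv$, and set
\[
  \bw=\bE_2\bv,\qquad \bu=(1+q_1\mu)\bv-d_2q_1\mu\,\bw\in\1^\perp .
\]
As $\lambda>0$, we have $\bE_1\bv=\bv$ and $\bw\ne\boldsymbol 0$. Using
$\bE_1\bw=\lambda\bv$ and $d_1d_2\mu\lambda=(1+q_1\mu)(1+q_2\mu)$, we find
\[
  d_1\bE_1\bu=(1-Q\mu)(1+q_1\mu)\bv,\qquad \bE_2\bu=(1-Q\mu)\bw .
\]
In particular $\bu\ne\boldsymbol 0$, because $Q\mu>1$. Substituting into
the formulas for $\bS_1$ and $\bS_2^{-1}$ gives
\[
  \bS_1\bu=\mu\big(d_2\bw-q_2(1+q_1\mu)\bv\big)=\mu\,\bS_2^{-1}\bu ,
\]
that is, $\bW\bu=\mu\bu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
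Regard each level of factor $k$ as a vertex with $d_k$ labelled half-edges.
Call a perfect matching of row half-edges to column half-edges
\emph{simple} if it joins no two vertices twice. Each design in
$\mathcal D(n,d_1,d_2)$ arises from exactly $(d_1!)^{p_1}(d_2!)^{p_2}$
simple matchings, so we may generate $\bN$ from a uniform simple matching.
Its pairs, or edges, are the observations.

\emph{Revealing one edge.} Condition on the presence of at most $2\ell$
given pairs, and let $g,h$ be half-edges on opposite sides that belong to
none of them. We claim that
\begin{equation}\label{eq:switch}
  \mathbb P(g\text{ is matched to }h\mid\text{the given pairs})\le 1/m .
\end{equation}
Take a simple matching containing the given pairs and $gh$. Choose a pair
$g'h'$ in it, with $g'$ on the side of $g$, such that $g'h'$ is not a given
pair, the vertices of $g'$ and $h$ are not adjacent, and the vertices of
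$g$ and $h'$ are not adjacent. Each adjacency condition excludes $d_1d_2$
pairs, including $gh$ itself, so there are at least $m$ choices. Replacing
$gh,g'h'$ by $gh',g'h$ yields a simple matching that contains the given
pairs. The partners of $g$ and $h$ in the new matching determine both the
choice and the old matching. Thus the simple matchings containing the given
pairs are at least $m$ times as numerous as those that also contain $gh$,
which is \eqref{eq:switch}.

\emph{The walk.} Fix a row half-edge $g_1$. At step $s=1,\dots,2\ell$,
cross from $g_s$ to its partner $h_s$, and choose $g_{s+1}$ uniformly among
the other half-edges at the vertex of $h_s$. Given the matching, the edges
containing $g_1,g_3,g_5,\dots$ form a Markov chain with transition matrix
$\bW$. Hence $n^{-1}\mathbb E\tr\bW^\ell$ is the average over $g_1$ of
$\mathbb P(g_{2\ell+1}=g_1)$, and we bound this probability. A history of
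the walk is equally likely under all simple matchings that contain the
edges it has crossed. So \eqref{eq:switch} applies, conditionally on the
history, whenever the walk is about to cross a new edge.

Call a step a \emph{collision} if it crosses a new edge and arrives at a
vertex already visited, the starting vertex included. At most $\ell$
vertices on the far side have been visited, so each step is a collision
with conditional probability at most $\ell\Delta/m$. The probability of two
or more collisions is therefore at most
\[
  \binom{2\ell}{2}\Big(\frac{\ell\Delta}{m}\Big)^2
  \le\frac{2\ell^4\Delta^2}{m^2}.
\]

Suppose instead that $g_{2\ell+1}=g_1$ with at most one collision, and
consider the connected graph traced by the walk. Each new edge brings a new
vertex except at a collision, so this graph has no more edges than
vertices. Each of its vertices has degree at least two, because
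$h_s\ne g_{s+1}$ for all $s\le2\ell$ and $g_{2\ell+1}=g_1$. The graph is
therefore a cycle. The walk goes round it without reversing, so its length
$c$ divides $2\ell$. There are two cases.

\begin{itemize}
\item If $c=2\ell$, the last step crosses a new edge, arrives at one of the
$q_1$ half-edges other than $g_1$ at the starting vertex, and then chooses
$g_1$. By \eqref{eq:switch} this has probability at most
$(q_1/m)(1/q_1)=1/m$.
\item If $c\le\ell$, then $c$ is known after $\ell$ steps, being the time
of first return to the starting vertex. Each of the remaining $\ell$ steps
must choose $g_{s+1}=g_{s+1-c}$. Half of these choices are made at rows and
half at columns, so this has probability at most $Q^{-\ell/2}$.
\end{itemize}

Adding the three bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell$ be the least even integer with $Q^{\ell/4}\ge n$, so that
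$\ell\le2+4\log n/\log Q$ and $nQ^{-\ell/2}\le1/n$. For large $n$ we have
$m\ge n/2$, and Proposition \ref{prop:trace} gives
\[
  \mathbb EZ\le\frac{n-m}{m}+\frac2n+\frac{2n\ell^4\Delta^2}{m^2}
  \le\frac{4\ell+4\Delta^2+2+8\ell^4\Delta^2}{n}
  \le\frac{9\ell^4\Delta^2}{n}.
\]
For $Q^{-1/4}<\theta<1$, Proposition \ref{prop:spectral} and Markov's
inequality now give
\begin{equation}\label{eq:tail}
  \mathbb P\big(\lambda\ge f(\theta)\big)\le\theta^{-\ell}\,\mathbb EZ
  \le\frac{9\ell^4\Delta^2}{\theta^2\,n^{\alpha}},
  \qquad \alpha=1-\frac{4\log(1/\theta)}{\log Q}>0 .
\end{equation}
This tends to zero, since $\ell=O(\log n)$.

It remains to choose $\theta$. Let $d=\min\{d_1,d_2\}$. By Cauchy--Schwarz,
$(1+q_kx)^2\le d_k(1+q_kx^2)$, so $f(x)^2\le f(x^2)$. Hence
\[
  f(Q^{-1/4})\le\sqrt{f(Q^{-1/2})}
  =\frac{\sqrt{q_1}+\sqrt{q_2}}{\sqrt{d_1d_2}}<\frac2{\sqrt d}.
\]
By continuity we may fix $\theta\in(Q^{-1/4},1)$ with
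$f(\theta)<2/\sqrt d$. With probability tending to one we then have
$\lambda<2/\sqrt d$, and since $d\ge5$,
\[
  \Tcgs\le\Taux\le\frac1{1-2/\sqrt d}=1+\frac2{\sqrt d-2}<10 .
\]
An iteration costs $O(n+p)$, so $\Cost(\mathrm{cGS})=O(\max\{n,p\})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:more}]
The derivation of \eqref{eq:tail} used only $Q>1$ and $m\ge n/2$, which
hold for large $n$ in both cases. For (i), take $\theta$ close enough to
$Q^{-1/4}$ and note that $1-f(Q^{-1/4})=(Q^{1/4}-1)(Q^{3/4}-1)/(d_1d_2)$.
For (ii), fix any $\theta\in(0,1)$. Then $\alpha\to1$ and
$\Delta^2\le n^{1-2\delta}$, so the bound in \eqref{eq:tail} tends to zero,
while $f(\theta)\to\theta$. As $\theta$ is arbitrary, $\lambda\to0$ in
probability, and $1\le\Tcgs\le\Taux=1/(1-\lambda)$.
\end{proof}

\end{document}
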